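# Density Level Detection for Gaussian-Smoothed Mixtures of Many Log-Concave Distributions in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Steinwart, Hush and Scovel showed that anomaly detectors can be judged by a classification risk. We ask when the optimal risk can actually be reached in high dimension. Suppose that the data are $X+\sigma Z\in\mathbb R^d$, where $Z$ is standard Gaussian noise. Suppose also that the law of $X$ is dominated by a sum of $k$ unknown log-concave distributions, each with covariance at most the identity and second moment at most $b^2$. We give an algorithm that estimates the density to $L^1$-error $\varepsilon$ with $\exp(\operatorname{poly}(\log(dkb/\varepsilon)/\sigma))$ samples and arithmetic operations. The resulting detectors have excess mass within $\varepsilon$ of the optimum over all measurable sets, simultaneously for all levels and all reference densities. The number of components enters only through its logarithm, and no separation, minimal weight or strong log-concavity is needed. In particular, mixtures of polynomially many Gaussians with different, uniformly well-conditioned covariances and polynomially bounded means are learned in quasi-polynomial time. The algorithm constructs its own reference measures from artificial samples and uses density level detection to decide where each of them can be trusted.

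**Keywords:** anomaly detection, density levels, log-concave distributions, mixtures, stochastic localization

## 1. Introduction

An anomaly detector has to find, from unlabeled observations, the region in which a distribution $Q$ is concentrated. Steinwart, Hush and Scovel (2005) describe this region as the set where the density of $Q$ with respect to a reference measure $\mu$ exceeds a level $\rho$. They prove that this *density level detection* (DLD) problem is equivalent to classifying real samples against artificial samples from $\mu$. This yields an empirical performance measure and a universally consistent support vector machine (SVM).

Consistency does not say whether the Bayes risk can be approached at a feasible cost. In high dimension the relevant levels are typically exponential in $d$. The level set has $\mu$-measure at most $1/\rho$, so artificial samples from $\mu$ essentially never meet it. Some structure is therefore needed. Classically one assumes that the level sets are convex or otherwise geometrically simple (Hartigan, 1987; Polonik, 1995). The synthetic experiments of Steinwart et al. are of this kind: they use a log-concave distribution and a mixture of two.

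Shape assumptions alone do not suffice. Learning the uniform distribution on a convex body needs $2^{\Omega(\sqrt d)}$ samples (Goyal and Rademacher, 2009). Statistical query algorithms need complexity $d^{\Omega(k)}$ for mixtures of $k$ thin Gaussians (Diakonikolas et al., 2017). For arbitrary $Q$, Gao et al. (2025) compete efficiently with balls and their unions, up to a factor in volume.

Efficient algorithms that reach the Bayes risk for many overlapping components have relied on Gaussian components. For a common spherical covariance, Gatmiry et al. (2024) obtain quasi-polynomial time, and Tuan and Hiep (2026) give a polynomial-time learner. For different well-conditioned covariances, Chen et al. (2024) need time $d^{\operatorname{poly}(k/\varepsilon)}$. Related nonparametric work includes regression under one log-concave measure (Bizeul and Klartag, 2025) and moment-based estimation of noised laws (arXiv:2612.27425).

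We show that a small amount of Gaussian measurement noise removes the exponential dependence on both $d$ and $k$. The components may be arbitrary log-concave distributions with bounded covariance. They may overlap, have any weights, and be truncated by an unknown event of inverse-polynomial probability. If the other parameters are polynomial in $d$ and $\sigma\ge1/\operatorname{polylog}d$, the running time is quasi-polynomial. To our knowledge, no such bound was available even for well-conditioned Gaussian components.

The algorithm lowers the noise level gradually and alternates two steps. Given a list of reference measures, a DLD-SVM finds the region where each of them dominates the data, and polynomial regression there gives an accurate denoiser. Given the denoisers, a short random walk produces artificial samples from the neighborhood of one hidden component, and new reference measures are fitted to them. These fits need only be crude. Concentration of measure then shows that they cover almost all of their component, so errors do not accumulate.

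Several ingredients are borrowed. We use stochastic localization (Eldan, 2013; Klartag and Lehec, 2024), the Brownian transport map (Mikulincer and Shenfeld, 2024), and the entropy argument of Chen and Eldan (2022). Piecewise polynomial denoisers appear in Gatmiry et al. (2024) and Chen et al. (2024), and the former also update their clusters along the noise levels. Our SVM acts like the polynomial filter of Diakonikolas et al. (2018). The random walk is the proximal sampler (Lee et al., 2021), started at a typical point as in Koehler and Vuong (2023). Turning denoisers into density values was studied by Chewi et al. (2025).

## 2. All Density Levels Can Be Learned at Once

Let $Q$ and $\mu$ be distributions on $\mathbb R^d$ with Lebesgue densities $q$ and $v$. For a detector $f:\mathbb R^d\to\mathbb R$, the two performance measures compared by Steinwart et al. are

$$\mathcal R_{\mu,\rho}(f):=\frac{Q(f\le0)+\rho\,\mu(f>0)}{1+\rho},\qquad \mathcal S_{\mu,\rho}(f):=\mu\big(\{f>0\}\triangle\{q>\rho v\}\big).$$

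We write $\mathcal R^*_{\mu,\rho}$ for the Bayes risk. For large $\rho$ the meaningful error is $(1+\rho)(\mathcal R_{\mu,\rho}(f)-\mathcal R^*_{\mu,\rho})$, which is the loss in excess mass.

**Definition 1** *Let $d\ge2$, $k,b\ge1$ and $0<\sigma\le1$. The class $\mathcal Q(d,k,b,\sigma)$ consists of all $Q=\nu*N(0,\sigma^2I)$, where $\nu$ is a distribution on $\mathbb R^d$ such that*

$$\nu\le\nu_1+\dots+\nu_k$$

*for some log-concave distributions $\nu_j$ with $\operatorname{Cov}(\nu_j)\preceq I$ and $\int|x|^2d\nu_j\le b^2$.*

We count operations on real numbers. Elementary functions and random numbers have unit cost, and spectral decompositions have polynomial cost.

**Theorem 2** *There are a universal constant $C$ and a randomized algorithm with the following property. Given $d,k,b,\sigma$, an accuracy $0<\varepsilon\le1/2$, and i.i.d. samples from any $Q\in\mathcal Q(d,k,b,\sigma)$, it uses at most*

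$$\exp\Big(C\big(\log(dkb/\varepsilon)/\sigma\big)^{C}\Big)\tag{1}$$

*samples and operations. With probability at least $1-\varepsilon$ it returns a function $\hat q\ge0$ with $\int|\hat q-q|\,dx\le\varepsilon$. Each value of $\hat q$ can be computed within the bound (1).*

The proof occupies Sections 3 to 5. We first draw the consequence for anomaly detection.

**Corollary 3** *Whenever the algorithm succeeds, the detectors $f_{\mu,\rho}:=\hat q-\rho v$ satisfy, for every reference distribution $\mu$ with a Lebesgue density $v$,*

$$\sup_{\rho>0}\,(1+\rho)\big(\mathcal R_{\mu,\rho}(f_{\mu,\rho})-\mathcal R^*_{\mu,\rho}\big)\le\varepsilon,\qquad\int_0^\infty\mathcal S_{\mu,\rho}(f_{\mu,\rho})\,d\rho\le\varepsilon.$$

**Proof** The loss in excess mass is the integral of $|q-\rho v|$ over $\{\hat q>\rho v\}\triangle\{q>\rho v\}$. On this set $|q-\rho v|\le|\hat q-q|$. A point with $v(x)>0$ belongs to this set for an interval of levels of length $|\hat q(x)-q(x)|/v(x)$. Fubini's theorem gives the second bound. ∎

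**Proposition 4** *The following distributions belong to $\mathcal Q(d,k',b',\sigma)$ with $k',b'$ polynomial in $d,k,b$:*

*i) every mixture of $k$ Gaussians with means of norm at most $b$ and covariances between $\sigma^2I$ and $I$;*

*ii) $\nu*N(0,\sigma^2I)$, where $\nu$ is a mixture of $k$ distributions $\nu_j$ as in Definition 1, conditioned on any event of probability at least $1/k$;*

*iii) $\nu*N(0,\sigma^2I)$, where $\nu$ has a density $h\le e^b$ supported in $\{|x|\le b\}$, and each set $\{h>\rho\}$, $\rho\ge0$, is up to a null set a union of at most $k$ convex bodies whose uniform distributions have covariance at most $I$.*

**Proof** For i), subtract $\sigma^2I$ from each covariance. For ii), repeat each component $k$ times. For iii), put $\rho_n:=2^n(2b)^{-d}$. Then

$$h\le\rho_01_{\{h>0\}}+\sum_{n\ge0}2\rho_n1_{\{h>\rho_n\}},$$

with $O(b+d\log(2b))$ nonzero terms. A body in $\{h>\rho_n\}$ has volume at most $1/\rho_n$, and a body in $\{h>0\}$ has volume at most $1/\rho_0$. Each term is therefore dominated by a sum of at most $2k$ uniform densities. ∎

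## 3. The Components Are Smooth Functions of a Brownian Motion

We express everything through one parameter,

$$\ell:=\max\{\ell_0,\ \log(2dkb/\varepsilon),\ \sigma^{-2}\},$$

where $\ell_0$ is a large universal constant. The letters $c,C$ denote universal constants. A quantity is *negligible* if it is at most $e^{-c\ell^2}$. This property survives multiplication by $e^{O(\ell)}$ and taking square roots. We also use parameters

$$\ell^{12}\ll L_0\ll L_1\ll\log M\ll L_2\ll K\ll K'.\tag{2}$$

Each is a fixed power of $\ell$, chosen sufficiently large in terms of its predecessors. Put $T:=\sigma^{-2}$, $N:=\lceil Te^{100\ell}\rceil$ and $\Delta:=T/N$. The *grid times* are $t_n:=n\Delta$.

We may assume that the $\nu_j$ have compact support. Indeed, condition all measures on a large ball, shrink them slightly, and repeat each $\nu_j$ twice. This changes $Q$ arbitrarily little in total variation, while the sample size stays fixed.

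Write $\nu=g\sum_j\nu_j$ with $0\le g\le1$, and let $(X,J)$ have law $g(x)\nu_j(dx)$. We call $J$ the *label*. For an independent Brownian motion $B$ set

$$\theta_t:=tX+B_t,\qquad0\le t\le T,$$

and let $(\mathcal F_t)$ be the filtration of $\theta$. Then $\theta_T/T\sim Q$, and given $\theta_T$ the path is a Brownian bridge. Hence every sample from $Q$ can be turned into a path. Let $\mathbb P$ be the law of $(\theta,J)$, and let $\mathbb P_j$ be the law of $\theta$ when $X\sim\nu_j$. Then

$$\mathbb P(J=j,\ \theta\in E)\le\mathbb P_j(E).\tag{3}$$

Likelihood ratios always refer to the path alone.

For an adapted drift $\beta$, let $\mathbb P^\beta$ be the law under which the *innovation* $W^\beta_t:=\theta_t-\int_0^t\beta_s\,ds$ is a Brownian motion. The path law $\mathbb P$ has the drift $m_t:=\mathbb E[X\mid\mathcal F_t]$. This is a martingale with $\mathbb E|m_T|^2\le e^{3\ell}$ and fourth moment $e^{O(\ell)}$. By Doob's inequality and the exponential tails of log-concave measures, $\sup_t|m_t|\le e^{2\ell}$ outside a negligible event.

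We recall some standard facts (Klartag and Lehec, 2024). On $\mathcal F_t$, the density of $\mathbb P_j$ with respect to Wiener measure is $\exp\Lambda^j_t(\theta_t)$, where

$$\Lambda_t^j(\theta):=\log\int e^{\langle\theta,x\rangle-t|x|^2/2}\,\nu_j(dx).$$

The posterior of $X$ has mean $m^j_t:=\nabla\Lambda^j_t$, covariance $A^j_t:=\nabla^2\Lambda_t^j\preceq I/t$, and Poincaré constant at most $1/t$. If $W$ is a Brownian motion, the solution of $d\Theta^j=m^j_t(\Theta^j)\,dt+dW$, $\Theta_0^j=0$, has law $\mathbb P_j$. The functional

$$F^j_t(W):=m_t^j(\Theta^j_t)$$

satisfies $dF^j=A^j\,dW$, with $A^j$ evaluated along $\Theta^j$.

We write $\gamma$ for Wiener measure and for standard Gaussian measures, $\|\cdot\|_p$ for the norm of $L^p(\gamma)$, and $|h|_t$ for the norm of $L^2([0,t];\mathbb R^d)$. The path $W+\int h$ is abbreviated by $W+h$, and $D$ is the derivative in the direction $h$. If $Z$ is a stochastic integral with quadratic variation $V$, then

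$$\Pr\Big(\sup_s\,(\kappa Z_s-\kappa^2V_s/2)\ge x\Big)\le e^{-x},\qquad\kappa\in\mathbb R.\tag{4}$$

If $h$ is adapted and $|h|_T\le R$, then Girsanov's theorem and the Cauchy–Schwarz inequality give

$$\mathbb E|\varphi(W+h)|\le e^{R^2/2}\|\varphi\|_2.\tag{5}$$

**Definition 5** *Let $f$ be a smooth function on Gaussian space with values in a Euclidean space of dimension $e^{O(\ell)}$. Put $\|D^rf\|:=\sup_{|v|=1}\|D^r\langle v,f\rangle\|_{\rm HS}$. We call $f$ regular if, for all $r\ge1$ and $p\ge2$,*

$$\|f\|_p\le e^{C\ell}p^C,\qquad\big\|\,\|D^rf\|\,\big\|_p\le(\ell rp)^{Cr}.$$

*It is regular up to scale if $e^{-C\ell}f$ is regular.*

Regular functions are very close to polynomials of degree $\ell^C$ (Appendix A).

A *control* $U$ is an adapted functional of $W$, such as $F^j$. We put

$$\operatorname{dist}_t(U,U'):=\big\|\,|U-U'|_t\,\big\|_2.$$

A *grid control* is constant on each interval $[t_n,t_{n+1})$, where it depends only on the normalized increments $w_i:=(W_{t_i}-W_{t_{i-1}})/\sqrt\Delta$, $i\le n$. It generates the path $\theta=W+U(W)$, whose law we denote by $\mathbb P^U$. The vector $w$ can be computed recursively from the grid values of $\theta$. Thus a grid control both generates artificial paths and encodes real ones.

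**Definition 6** *Let $\|DU_s\|_L$ be the operator norm of $DU_s$ with respect to*

$$[h]_{L,s}^2:=(s+1/L)\int_0^s\frac{|h_r|^2}{(r+1/L)^2}\,dr.$$

*A control is $L$-tame if $\|(\|DU_s\|_L-6)_+\|_2\le e^{-\sqrt L}$ for all $s$. A reference model is a grid control that consists of polynomials of degree at most $K$ with $\|U_s\|_2\le b$ and is $L$-tame for $L=L_0,L_1,L_2$.*

Tameness can be enforced by the convex penalty

$$\Phi(U):=\sum_n\ \sum_{L\in\{L_0,L_1,L_2\}}e^{3\sqrt L}\,\mathbb E_\gamma\big(\|DU_{t_n}\|_L-6\big)_+^2.$$

The following lemma is proved in Appendix B.

**Lemma 7** *For each $j$, with $L^*:=\max\{2,\sup_t\|A^j_t\|\}$, the following hold.*

*i) $F^j_t$ is regular, uniformly in $t\le T$, with constants independent of (2).*

*ii) For $L\ge\ell^{12}$ we have $\gamma(L^*>L)\le\exp(-L^{2/3})$, and $F^j$ is $L$-tame.*

*iii) There is a reference model $U^j$ with $\Phi(U^j)\le1$ and $\operatorname{dist}_T(U^j,F^j)\le1$.*

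Two tame controls that are close on a small set are close almost everywhere.

**Lemma 8** *Let $U,U'$ be $L$-tame with $L\ge\ell^{12}$, and let $\varphi=|U-U'|_t$ or $\varphi=|U_s|$. Then*

$$\big\|\big(|\varphi-\|\varphi\|_2|-L^3\big)_+\big\|_2\le e^{-\sqrt L/2},\qquad\gamma\big(|\varphi-\|\varphi\|_2|\ge2L^3\big)\le e^{-\sqrt L}.$$

**Proof** We have $[h]_{L,s}\le L\sqrt{T+1}\,|h|_s$. Hence $D\varphi=G_1+G_2$ with $|G_1|\le L^2$ and $\|G_2\|_2\le L^2e^{-\sqrt L}$. We use the rotation argument of Maurey and Pisier (Pisier, 1986). Let $W'$ be an independent copy of $W$, and integrate the derivative of $\varphi(W\cos a+W'\sin a)$ over $0\le a\le\pi/2$. For each $a$, position and velocity are independent. After averaging over $W'$ we obtain $\varphi-\mathbb E\varphi=Z_1+Z_2$, where $Z_1$ is subgaussian with parameter $2L^2$ and $\|Z_2\|_2\le2L^2e^{-\sqrt L}$. In particular $|\mathbb E\varphi-\|\varphi\|_2|\le CL^2$, and both claims follow. ∎

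Next we show that two components cannot separate suddenly.

**Lemma 9** *There is $u=\ell^{-C}$, independent of (2), such that for all $i,j$ and $(1-2u)t\le t'\le t\le T$,*

$$\operatorname{dist}_t(F^i,F^j)\le3\operatorname{dist}_{t'}(F^i,F^j)+3.$$

**Proof** Put $V:=F^i-F^j$, $E_t:=A^i_t-A^j_t$ and $y(t):=\mathbb E|V_t|^2$. Then $y'(t)=\mathbb E\|E_t\|_{\rm HS}^2$. The kernel of $DF^j_t$ is

$$D_rF^j_t=A_t^j\Psi^j_{r,t},\qquad\partial_t\Psi^j_{r,t}=A^j_t\Psi^j_{r,t},\quad\Psi^j_{r,r}=I.\tag{6}$$

Since $0\preceq A_t^j\preceq I/t$, we have $\|\Psi^j_{r,t}\|\le t/r$ and $\|(\Psi^j_{r,t})^{-1}\|\le1$. Moreover,

$$D_rV_t=E_t\Psi^i_{r,t}+A^j_t\int_r^t\Psi^j_{s,t}E_s\Psi^i_{r,s}\,ds.$$

For $t/2\le r\le t$ this gives

$$\|E_t\|_{\rm HS}\le\|D_rV_t\|_{\rm HS}+\frac2t\int_{t/2}^t\|E_s\|_{\rm HS}\,ds.$$

Squaring and averaging over $r$ yields $ty'\le4\mathbb E\|DV_t\|^2_{\rm HS}+4y$. By Lemmas 7 i) and 16 i), $\mathbb E\|DV_t\|_{\rm HS}^2\le K_0y+1/T$ for some $K_0=\ell^C$. Therefore

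$$y(\lambda s)+1/T\le\lambda^{8K_0}\big(y(s)+1/T\big),\qquad\lambda\ge1.$$

Take $u\le1/(32K_0)$ and $\lambda=t/t'$, and integrate over $s\le t'$. ∎

The last two lemmas of this section relate distances between controls to likelihood ratios.

**Lemma 10** *Let $R\ge\ell^2$, and let $\beta$ be either $m$ or a drift that is constant between grid times. Outside an event of negligible $\mathbb P$-probability, the bound $d\mathbb P/d\mathbb P^\beta\le e^R$ on $\mathcal F_t$ implies $|F^J(W^\beta)-\beta|_t\le R^{14}$.*

**Proof** By Markov's inequality we may assume $d\mathbb P_j/d\mathbb P\le e^{\ell^2}$ for all $j$. By (3) it then suffices to work under $\mathbb P_j$, on the event $d\mathbb P_j/d\mathbb P^\beta\le e^{2R}$.

Let $W$ be the innovation of $\mathbb P_j$ and $h:=F^j(W)-\beta$, so that $W^\beta=W+h$. The log-likelihood ratio is $\int_0^t\langle h,dW\rangle+|h|_t^2/2$. By (4) with $\kappa=-1/2$, it is at least $|h|_t^2/4-2\ell^2$ outside a negligible event. Thus $|h|_t^2\le16R$.

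Stop $h$ when it reaches this bound, and use that $F^j$ is $L$-tame for $L=R^6$. By (5) and Markov's inequality, the norm of $DF^j$ as an operator on $L^2([0,t];\mathbb R^d)$, averaged along the segment from $W$ to $W+h$, is at most $L^2+1$ outside a negligible event. Hence $|F^j(W+h)-\beta|_t\le(L^2+2)|h|_t\le R^{14}$. ∎

**Lemma 11** *Let $U$ be a reference model with $\operatorname{dist}_t(U,F^j)\le L_0^4$. Then $\mathbb P(J=j,\ d\mathbb P/d\mathbb P^U>M\text{ on }\mathcal F_t)$ is negligible.*

**Proof** We work under $\mathbb P_j$, with innovation $W$, and discard negligible events. The innovation of $\mathbb P^U$ is $W+h$, where

$$h_s=F^j_s(W)-U_s(W+h).$$

By Lemma 8, $|F^j(W)-U(W)|_t\le r:=2L_0^4$. Put

$$\omega_s:=s+1/L_1,\qquad y(s):=\int_0^s|h_v|^2\omega_v^{-2}\,dv,\qquad\bar y(s):=4L_1^2r^2(L_1\omega_s)^{882}.$$

Stop $h$ at the first time when $y=\bar y$. Split the stopped process as $h'+h''$, supported before and after time $1/L_1$. Then $|h'|_t^2\le Cr^2$ and $|h'+h''|_t^2\le L_1^C$.

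Apply (5) to the shifts $\lambda h'$ using $L_1$-tameness, and to $h'+\lambda h''$ using $L_2$-tameness. By the order of choices in (2), we may assume that at all grid times

$$\int_0^1\|DU_s(W+\lambda h')\|_{L_1}d\lambda\le7,\qquad\int_0^1\|DU_s(W+h'+\lambda h'')\|_{L_2}d\lambda\le7.$$

Since $[h'']_{L_2,s}\le2[h'']_{L_1,s}$, up to the stopping time we have $|U_s(W+h)-U_s(W)|\le21\sqrt{\omega_sy(s)}$. Consequently,

$$y(s)\le2L_1^2r^2+882\int_0^sy(v)\,\omega_v^{-1}dv.$$

Gronwall's inequality gives $y\le\bar y/2$. So the process is never stopped, and $|h|_t^2\le L_1^C$. By (4), $\log(d\mathbb P_j/d\mathbb P^U)\le L_1^C+\ell^2$. Finally, $d\mathbb P/d\mathbb P_j\le e^{\ell^2}$ by Markov's inequality. ∎

## 4. A Support Vector Machine Finds Where a Reference Model Can Be Trusted

In this section $t<T$ is a grid time and $U$ is any reference model on $[0,t]$. It need not fit the data. Let $w$ be the encoding of the path by $U$, and let $\mathcal L_s$ be the ratio $d\mathbb P/d\mathbb P^U$ on $\mathcal F_s$. At grid times, $\mathcal L_s$ and $m_s$ are functions of $w$. Put

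$$\rho:=Me^{\ell^2},\qquad M_1:=\rho e^{\ell^2}.$$

We first show that the drift of the whole mixture is regular wherever $\mathcal L_s$ is not too large.

**Lemma 12** *For each grid time $s\le t$ there are a regular function $\varphi(w)\in[0,1]$ with $\mathbb E_\gamma\varphi\le3/M_1$, and a function $f(w)\in\mathbb R^d$ that is regular up to scale, with the following property. Outside an event of negligible $\mathbb P$-probability, $\mathcal L_s\le3M_1$ implies*

$$|f-m_s|\le\Delta^2\qquad\text{and}\qquad\varphi\ge\tfrac14\,1_{\{\mathcal L_s\ge M_1\}}.$$

**Proof** The case $s=0$ is trivial. Let $E:=\{\mathcal L_s\le3M_1\}$, and call a quantity *tiny* if it is at most $e^{-c\sqrt{L_2}}$. By (2), a set of tiny $\gamma$-probability meets $E$ in a set of negligible $\mathbb P$-probability.

*Step 1: only nearby components matter.* Let $\mathcal J:=\{j:\operatorname{dist}_s(U,F^j)\le3L_2^3\}$. By Lemma 10 we have $|F^J-U|_s\le L_2^3$ on $E$, up to a negligible event, where both controls are evaluated at the innovation of $\mathbb P^U$. For $j\notin\mathcal J$, this inequality has tiny $\gamma$-probability by Lemma 8. Hence $\mathbb P(E,J\notin\mathcal J)$ is negligible. If $\mathcal J$ is empty, take $\varphi=0$ and $f=0$.

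*Step 2: an explicit formula.* Let $z$ be the vector of normalized grid increments of $\theta$ up to time $s$, and restrict $w$ to the same times. The linear map $z\mapsto\theta_s$ has norm $\sqrt s$. For $j\in\mathcal J$ put

$$\bar\Lambda_j(\theta):=\log\int\big(g(x)+e^{-\ell^2}\big)e^{\langle\theta,x\rangle-s|x|^2/2}\,\nu_j(dx),\qquad\lambda_j:=\bar\Lambda_j(\theta_s)-\frac{|z|^2-|w|^2}2,$$

and

$$\varphi_0:=\frac{\sum_je^{\lambda_j}}{M_1+\sum_je^{\lambda_j}},\qquad f_0:=\frac{\sum_je^{\lambda_j}\nabla\bar\Lambda_j(\theta_s)}{\sum_je^{\lambda_j}}.\tag{7}$$

Let $\mathbb P'$ be the path measure generated by $\nu':=(g+e^{-\ell^2})\sum_{j\in\mathcal J}\nu_j$. Then $\sum_je^{\lambda_j}=d\mathbb P'/d\mathbb P^U$, so $\mathbb E_\gamma\varphi_0\le2/M_1$. Also, $f_0$ is the posterior mean under $\nu'$.

By Step 1, the joint measures of $(X,\theta)$ under $\nu$ and $\nu'$ differ on $E$ by a negligible total variation. By the Cauchy–Schwarz inequality this remains true with the weight $|X|$. Thus, for $\chi:=d\mathbb P'/d\mathbb P$, both $\mathbb E|\chi-1|1_E$ and $\mathbb E|\chi f_0-m_s|1_E$ are negligible. On $E$, outside a negligible event, $|f_0-m_s|$ is therefore negligible and $\varphi_0\ge\frac131_{\{\mathcal L_s\ge M_1\}}$. It remains to replace (7) by regular functions.

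*Step 3: a regular substitute for the path.* We have $z=w+\mathbf u(w)$ with $\mathbf u=(\sqrt\Delta\,U_{t_{n-1}})_n$. Fix $i\in\mathcal J$ and set

$$\mathbf f(w):=\Big(\Delta^{-1/2}\int_{t_{n-1}}^{t_n}\mathbb E_\gamma[F^i_r\mid w]\,dr\Big)_n.$$

This map is regular by Lemma 7 and Jensen's inequality. By Lemma 8 and Jensen's inequality, $\mathbf u-\mathbf f$ is at tiny $L^2$-distance from a function bounded by $4L_2^3$. By Lemma 16 i), it is also at tiny distance from a polynomial of degree $\ell^C$. Lemma 16 iii) now gives a regular map

$$\tilde z:=w+\mathbf f+(\mathbf u-\mathbf f)^\sharp$$

for which $\|\tilde z-z\|_2$ is tiny. Define $\tilde\theta_s$ and $\tilde\lambda_j$ by substituting $\tilde z$ for $z$.

*Step 4: regular substitutes for the weights.* Apply Lemma 17 to the posteriors, whose Poincaré constants are at most $1/s$. As functions of $z$, both $\bar\Lambda_j(\theta_s)$ and $\nabla\bar\Lambda_j(\theta_s)$ have $r$-th derivatives of norm at most $e^{C\ell}(1+|z|)(\ell r)^{Cr}$. Their values at zero are $e^{O(\ell)}$. By the chain rule of Appendix A, $\tilde\lambda_j$ and $\nabla\bar\Lambda_j(\tilde\theta_s)$ are regular up to scale. Their $L^1$-distances from $\lambda_j$ and $\nabla\bar\Lambda_j(\theta_s)$ are tiny.

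We must remove the scale factor from $\tilde\lambda_j$. Under $\mathbb P^U$, with innovation $W$, the bound $A^j_r\preceq I/r$ gives

$$|m_r^j(\theta_r)-F_r^j(W)|\le\frac1r\int_0^r|U_v-F_v^j|\,dv.$$

By Hardy's inequality and Lemma 8,

$$|m^j(\theta)-U|_s\le3|F^j-U|_s\le15L_2^3$$

outside a set of tiny probability. Now $\lambda_j$ differs from $\log(d\mathbb P_j/d\mathbb P^U)$ by at most $\ell^2$. Hence (4) shows that $|\tilde\lambda_j|\le L_2^7$ outside a set of tiny probability. Since $\|\tilde\lambda_j\|_4\le e^{C\ell}$, the function $\tilde\lambda_j$ is at tiny $L^2$-distance from its truncation at $L_2^7$. Lemma 16 i) and iii) give $\lambda_j^\sharp$ at tiny distance from $\tilde\lambda_j$, with $\sup\|D^r\lambda_j^\sharp\|\le(\ell r)^{Cr}$.

*Step 5: conclusion.* Define $\varphi$ and $f$ by (7), using $\lambda_j^\sharp$ and $\tilde\theta_s$. For $\pi_j(x)=e^{x_j}/\sum_ie^{x_i}$ we have $\partial_i\pi_j=\pi_j(1_{i=j}-\pi_i)$. By induction, the absolute values of all $r$-th partial derivatives of $\pi_j$ sum to at most $2^rr!$. Hence the weights in $f$ are regular. So is $1-\varphi$, which is the weight of an additional constant argument $\log M_1$. By the product rule, $f$ is regular up to scale. Outside a set of tiny $\gamma$-probability, $\varphi$ and $f$ differ from $\varphi_0$ and $f_0$ by a tiny amount. ∎

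We now describe the learner. Let $H(w)\in\mathbb R^{n_H}$ list the orthonormal Hermite polynomials of degree at most $2K'$, so that $n_H\le\exp(\ell^C)$. For a matrix $Y\succeq0$ put $s_Y:=H^\top YH$, and let $\mathcal X:=\{|H|^2\le\rho n_H\}$. We minimize

$$\mathbb E_{\mathbb P}\big[(1-s_Y(w))_+1_{\mathcal X}\big]+\rho\,\mathbb E_\gamma s_Y\tag{8}$$

over $Y\succeq0$ with $\operatorname{tr}Y\le1$, to accuracy $1/(2n_H)$. This is a hinge-loss DLD machine with reference measure $\gamma$ and level $\rho$. Its reference term is known exactly, because $\mathbb E_\gamma s_Y=\operatorname{tr}Y$. The *domain* of $U$ is

$$\mathcal D:=\mathcal X\cap\{s_Y\le1/2\}.$$

The observable vector $\xi:=(\theta_T-\theta_t)/(T-t)$ satisfies $\mathbb E[\xi\mid\mathcal F_t]=m_t$. Let $\hat p$ minimize

$$\mathbb E_{\mathbb P}\big[|p(w)-\xi|^21_{\mathcal D}\big]\tag{9}$$

to accuracy $\Delta^3$, over polynomial maps of degree at most $K'$ with $\|p\|_2\le e^{C\ell}$.

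All convex programs in this paper are solved by projected stochastic subgradient descent with fresh samples. On a domain of diameter $R$, with subgradients of second moment at most $G^2$, the expected error after $n$ steps is $O(RG/\sqrt n)$ (Nemirovski et al., 2009). For (8) and (9) we have $R,G\le\exp(\ell^C)$. Thus $\exp(\ell^C)$ steps make the failure probability negligible.

**Proposition 13** *If (8) and (9) are solved to the stated accuracies, then $\mathbb P(\mathcal L_t\le M,\ w\notin\mathcal D)$ is negligible and*

$$\mathbb E_{\mathbb P}\big[|\hat p-m_t|^21_{\mathcal D}\big]\le\Delta^2.$$

**Proof** Comparison with $Y=0$ gives $\operatorname{tr}Y\le2/\rho$. Hence $\gamma(\mathcal D^c)\le5/\rho$, which proves the first claim.

Let $p$ be a scalar polynomial of degree at most $2K'$ with $\|p\|_2=1$. Then $p^2\le\rho n_H$ on $\mathcal X$. Adding $p^2/(2\rho n_H)$ to $s_Y$ lowers (8) by at least $(\mathbb E[p^21_{\mathcal D}]-\rho)/(2\rho n_H)$. By near-optimality and homogeneity,

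$$\mathbb E_{\mathbb P}[p^21_{\mathcal D}]\le2\rho\|p\|_2^2\qquad\text{whenever }\deg p\le2K'.\tag{10}$$

We claim that $\mathbb P(\mathcal D,\ \mathcal L_t>M_1)$ is negligible. Fix a grid time $s$ and consider the paths on which $s$ is the first grid time with $\mathcal L_s>M_1$. Since $\mathcal L_{s-\Delta}\le M_1$, Lemma 8 with $L=L_2$ allows us to assume $|U_{s-\Delta}|\le e^{2\ell}$. The same bound holds for $m$. By (4), the last increment of $\log\mathcal L$ is then at most one outside a negligible event. Hence $\mathcal L_s\le3M_1$, and Lemma 12 gives $\varphi\ge1/4$.

By Lemma 16 there is a polynomial $p$ of degree at most $K'$ with $\|p-\varphi\|_2\le e^{-L_2}$. On the paths under consideration, $p\ge1/8$ outside a negligible event. By (10),

$$\mathbb P(\mathcal D,\ p\ge1/8)\le C\rho/M_1=Ce^{-\ell^2}.$$

Summing over $s$ proves the claim.

It remains to find a polynomial that approximates $m_t$ and is not large on the exceptional part of $\mathcal D$. Take $f$ from Lemma 12 at time $t$. Choose $\Gamma=e^{C\ell}\ge\Delta^{-2}$ so that $f/\Gamma$ is regular. For each coordinate $i$, Lemma 16 ii) gives polynomials $p_i,p_i'$ of degree at most $K'$ that are within $e^{-L_2}$ of $\sin(f_i/\Gamma)$ and $\cos(f_i/\Gamma)$ in $L^4(\gamma)$. Hence

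$$\|p_i^2+p_i'^2-1\|_2\le Ce^{-L_2}.$$

By (10), $\mathbb E_{\mathbb P}[|p_i^2+p_i'^2-1|1_{\mathcal D}]$ is negligible. Therefore $p_i^2$ has negligible integral over every negligible subset of $\mathcal D$.

Outside one such subset we have $\mathcal L_t\le M_1$, $|m_t|\le e^{2\ell}$ and $|f-m_t|\le\Delta^2$. There $\Gamma\sin(f_i/\Gamma)$ is within $2\Delta^2$ of the $i$-th coordinate of $m_t$. Its mean square distance from $\Gamma p_i$ on this set is at most $\Gamma^2M_1e^{-2L_2}$. Thus $(\Gamma p_i)_i$ has mean square error at most $\Delta^3$ on $\mathcal D$. Since (9) equals this error up to an additive constant, the assertion follows. ∎

## 5. Learning the Reference Models from Artificial Samples

Call a label $i$ *heavy* if $\mathbb P(J=i)\ge\alpha:=e^{-5\ell}$. We need a reference model near every heavy component, although labels are never observed.

Fix a grid time $t\ge\Delta/u$ and a grid time $t'\in[(1-2u)t,(1-u)t]$. The *ideal chain* acts on labeled paths on $[0,t]$ by two steps:

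- **(a)** Keep $\theta_t$ and $J$, and redraw the Brownian bridge to $\theta_t$.
- **(b)** Keep the path up to $t'$, and redraw its remainder and the label from $\mathbb P(\,\cdot\mid\mathcal F_{t'})$.

Both steps preserve $\mathbb P$. Start from $(\theta^0,J^0)\sim\mathbb P$, apply (a) and (b) alternately $n_0$ times each, and finish with (a). Let $\kappa(\theta^0)$ be the conditional law of the final path. It does not depend on $J^0$.

For a suitable $n_0$, the chain nearly forgets its starting point but stays near its starting component.

**Lemma 14** *There are $n_0,R_0\le\ell^C$, independent of (2), such that for every heavy $i$, conditionally on $J^0=i$:*

*i) the final label satisfies $\operatorname{dist}_t(F^i,F^J)\le R_0$ outside a negligible event;*

*ii) the expectation of $\operatorname{KL}(\kappa(\theta^0)\,\|\,\mathbb P)$ is at most $R_0$.*

**Proof** We begin with ii). All expectations are conditional on $J^0=i$, so the law of the labeled path is always at most $\mathbb P/\alpha$. Consider the state after any step (a) other than the first. For $s\le t$ put

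$$\mathcal K_s:=\mathbb E\operatorname{KL}_s\big(\operatorname{Law}(\theta\mid\theta^0)\,\|\,\mathbb P\big),\qquad\mathcal H_s:=\mathbb E\operatorname{KL}_s\big(\operatorname{Law}(\theta\mid\theta^0,J)\,\|\,\mathbb P_J\big),$$

where $\operatorname{KL}_s$ is relative entropy on $\mathcal F_s$. Given the path and $\theta^0$, the label has its $\mathbb P$-posterior distribution, whose entropy is at most $\log k$. With (3), this gives the first inequality in

$$\mathcal H_t\le\mathcal K_t+\log k,\qquad\mathcal K_{t'}\le\mathcal H_{t'}+\log(k/\alpha).\tag{11}$$

For the second, let $\bar{\mathbb P}:=k^{-1}\sum_j\mathbb P_j$. By data processing, the mean relative entropy with respect to $\bar{\mathbb P}$ is at most $\mathcal H_{t'}+\log k$. By Jensen's inequality, $\mathbb E\log(d\bar{\mathbb P}/d\mathbb P)\le\log(1/\alpha)$.

Fix $\theta^0$ and $J=j$, and denote the conditional path law by $\mathbb Q$. Both $\mathbb Q$ and $\mathbb P_j$ are mixtures of Brownian bridges. Their drifts at time $s<t$ therefore differ by $\mathbb E_{\mathbb Q}[Z_s\mid\mathcal F_s]/(t-s)$, where

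$$Z_s:=\theta_t-\mathbb E_j[\theta_t\mid\mathcal F_s]=\int_s^t\big(I+(t-r)A^j_r\big)\,dW_r.$$

Put $L:=\ell^{12}$ and $a_s:=\min\{L,1/s\}$. Let $Z_s'$ be the same integral with $A_r^j$ replaced by $A_r^j1_{\{\|A_r^j\|\le L\}}$. Under $\mathbb P_j(\,\cdot\mid\mathcal F_s)$ it is centered and subgaussian, with variance parameter $v_s=2(t-s)+4(t-s)^2a_s$. The variational formula for entropy gives

$$\big|\mathbb E_{\mathbb Q}[Z'_s\mid\mathcal F_s]\big|^2\le2v_s\operatorname{KL}\big(\mathbb Q(\,\cdot\mid\mathcal F_s)\,\|\,\mathbb P_j(\,\cdot\mid\mathcal F_s)\big).$$

By Lemma 7 ii), $\mathbb E_j|Z_s-Z_s'|^2/(t-s)^2$ is negligible. By (3), so is its counterpart under $\mathbb Q$ after averaging over $(\theta^0,J)$. Girsanov's theorem now yields

$$\mathcal H_s'\le\Big(\frac4{t-s}+8a_s\Big)(\mathcal H_t-\mathcal H_s)+\frac1T.$$

Since $\mathcal H_0=0$, we obtain $\mathcal H_{t'}\le(1-c_0)\mathcal H_t+1$ with $c_0:=u^4(eLT)^{-8}\ge\ell^{-C}$.

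By (11) and data processing, the next value of $\mathcal K_t$ is at most $(1-c_0)\mathcal K_t+C\ell$. Its first value is at most $\alpha^{-1}I(\theta_t;\theta_{t'})\le e^{C\ell}$, by the Gaussian formula for the bridge. Taking $n_0=\lceil\ell^2/c_0\rceil$ proves ii).

For i), consider the labels $J,J'$ before and after a step (b) of the stationary chain. They share the path up to $t'$. Lemma 10 with $\beta=m$ gives

$$|F^J(W^m)-F^{J'}(W^m)|_{t'}\le2\ell^{28}$$

outside a negligible event. Since $W^m$ is a Brownian motion, Lemma 8 and a union bound over pairs of labels give $\operatorname{dist}_{t'}(F^J,F^{J'})\le4\ell^{36}$, again outside a negligible event. Apply Lemma 9 and sum over the $n_0$ steps. Conditioning on $J^0=i$ costs only a factor $1/\alpha$. ∎

Let $\mathcal N_t$ be the set of labels $j$ with $\operatorname{dist}_t(F^i,F^j)\le R_0$ for some heavy $i$. These sets decrease in $t$.

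Suppose that we have constructed a drift $\beta$ on $[0,t)$ that is constant between grid times, depends only on grid values of the path, and satisfies $|\beta_s|\le e^{2\ell}$ and

$$\mathbb E_{\mathbb P}\big[|\beta_s-m_s|^21_{\{J\in\mathcal N_s\}}\big]\le\Delta\qquad\text{for all grid times }s<t.\tag{12}$$

Call a path *faithful* if $|\log(d\mathbb P^\beta/d\mathbb P)|\le\Delta^{1/5}$ on $\mathcal F_s$ for all $s\le t$. Since $m$ is a martingale, (12) implies

$$\mathbb E\big[|\beta-m|_t^21_{\{J\in\mathcal N_t\}}\big]\le\Delta e^{4\ell}.$$

Markov's inequality at the threshold $\sqrt\Delta$, followed by (4), gives

$$\mathbb P(J\in\mathcal N_t,\ \theta\text{ is not faithful})\le\Delta^{1/3}.\tag{13}$$

We simulate the ideal chain with $\mathbb P^\beta$. Step (b) uses the conditional law under $\mathbb P^\beta$. In step (a), a new bridge $\theta'$ is accepted with probability $\min\{1,r(\theta')/r(\theta)\}$, where $r$ is the density of $\mathbb P^\beta$ with respect to Wiener measure. This Metropolis correction makes $\mathbb P^\beta$ exactly invariant. Only grid values have to be simulated. Let $\hat\kappa(\theta^0)$ be the law of the final path.

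We draw $\lceil8\ell^2/\alpha\rceil$ starting paths $\theta^0$ from $\mathbb P^\beta$. For each of them we minimize

$$\mathbb E_{\hat\kappa(\theta^0)}\big|U(W^\beta)-\beta\big|_t+\Phi(U)\tag{14}$$

to accuracy one, over grid controls of degree at most $K$ with $\|U_s\|_2\le b$. This is a convex program. Under $\mathbb P^\beta$, the innovation $W^\beta$ is a Brownian motion. By invariance and Markov's inequality, the subgradients therefore have second moment at most $\exp(\ell^C)$ for all but a negligible set of starting paths.

**Proposition 15** *Assume (12). Except with negligible probability, all computed solutions of (14) are reference models, and every $j\in\mathcal N_t$ satisfies $\operatorname{dist}_t(U,F^j)\le L_0^4$ for one of them.*

**Proof** Comparison with $U=0$ gives $\Phi(U)\le e^{3\ell}$, which implies tameness.

Fix a heavy $i$ and run the ideal chain conditionally on $J^0=i$. Let $G$ be the event that all its paths are faithful and that the last one satisfies

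$$|U^i(W^\beta)-\beta|_t\le3L_0^3.\tag{15}$$

The proof of Lemma 14 i) shows that all labels are within distance $R_0$ of $i$, outside a negligible event. Thus (13) applies at every step. On a faithful final path, Lemma 10 bounds $|F^J(W^\beta)-\beta|_t$ by $\ell^{28}$. Since $\mathbb P\le2\mathbb P^\beta$ on faithful paths, Lemma 8 bounds $|F^J(W^\beta)-U^i(W^\beta)|_t$ by $R_0+1+2L_0^3$. Both bounds hold outside negligible events, and together they imply (15). Hence $\Pr(G^c\mid J^0=i)\le\Delta^{1/4}$.

Call $\theta^0$ *good* if it is faithful and

$$\Pr(G^c\mid\theta^0)\le10\Delta^{1/4},\qquad\operatorname{KL}(\kappa(\theta^0)\,\|\,\mathbb P)\le10R_0,\qquad\mathbb E_{\hat\kappa(\theta^0)}|U^i|_t^2\le8Tb^2/\alpha.$$

By Markov's inequality and Lemma 14 ii), all conditions except the last hold with $\mathbb P$-probability at least $\alpha/2$. They therefore hold with $\mathbb P^\beta$-probability at least $\alpha/4$. By invariance, the last condition fails with $\mathbb P^\beta$-probability at most $\alpha/8$. So our starting paths include a good one, except with probability $e^{-\ell^2}$.

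Fix a good $\theta^0$. Along faithful trajectories, each simulated transition has at least $\exp(-2\Delta^{1/5})$ times the ideal transition density. Thus the two chains can be coupled so that they coincide and $G$ holds, with probability at least $1-\Delta^{1/6}$. By (15) and the Cauchy–Schwarz inequality, the first term of (14) at $U^i$ is at most

$$3L_0^3+\Delta^{1/12}\big(\sqrt{8Tb^2/\alpha}+\sqrt Te^{2\ell}\big)\le3L_0^3+1.$$

The computed solution $U$ therefore satisfies $\mathbb E_{\hat\kappa(\theta^0)}|U-U^i|_t\le7L_0^3$.

Let $S$ be the set of faithful paths with $|U(W^\beta)-U^i(W^\beta)|_t\le70L_0^3$. Markov's inequality and the coupling give $\kappa(\theta^0)(S)\ge1/2$. The entropy bound then implies $\mathbb P(S)\ge e^{-20R_0-2}$. Consequently,

$$\gamma\big(|U-U^i|_t\le70L_0^3\big)\ge\mathbb P^\beta(S)\ge e^{-20R_0-3}>e^{-\sqrt{L_0}}.$$

Lemma 8 yields $\operatorname{dist}_t(U,U^i)\le72L_0^3$. The triangle inequality and a union bound over $i$ finish the proof. ∎

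**Proof of Theorem 2** We construct $\beta$ by induction over the grid times $t<T$, maintaining (12).

If $t<\Delta/u$, use the single reference model $U=0$. It is within distance $b\sqrt t\le1$ of every $F^j$. Otherwise use the models of Proposition 15. There are at most $e^{6\ell}$ of them.

For each model compute $\mathcal D$ and $\hat p$ as in Section 4. Given a path, let $\beta_t$ be the prediction of the first model whose domain contains it, projected onto the ball of radius $e^{2\ell}$. If there is no such model, put $\beta_t=0$.

By Lemma 11 and Proposition 13, the event that $J\in\mathcal N_t$ and no domain contains the path is negligible. The remaining mean square error is at most $e^{6\ell}\Delta^2$ plus a negligible term. This extends (12) by one step.

There are $e^{O(\ell)}$ steps, each of cost $\exp(\ell^C)$ and with negligible failure probability. Evaluating $\beta_t$ requires only the models computed at time $t$. The total cost is therefore bounded by (1).

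Labels that are not heavy have total probability at most $k\alpha$. At time $T$, (13) thus shows that the $L^1$-distance between the path laws $\mathbb P$ and $\mathbb P^\beta$ is at most

$$2\big(\Delta^{1/5}+\Delta^{1/3}+k\alpha\big)\le e^{-3\ell}.$$

Parametrize a grid path by $y=\theta_T/T$ and $\zeta=(\theta_{t_n}-t_ny)_{0<n<N}$. Under $\mathbb P$, the pair $(y,\zeta)$ has density $q(y)\psi(\zeta)$, where $\psi$ is the known bridge density. Under $\mathbb P^\beta$, it has an explicit density $p^\beta(y,\zeta)$, given by a product of Gaussian transition densities. Draw one $\zeta\sim\psi$ and return

$$\hat q(y):=p^\beta(y,\zeta)/\psi(\zeta).$$

Then $\mathbb E_\zeta\int|\hat q-q|\,dy\le e^{-3\ell}$, and Markov's inequality completes the proof. ∎

## 6. Discussion

The classification view of anomaly detection supplies a risk by which detectors can be compared. We have identified a large nonparametric class in which its minimum can be reached without exponential cost.

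- **The benchmark is the Bayes risk.** One training run serves all levels and all reference densities, including levels at which sampling from $\mu$ is useless.
- **The components need not be identifiable.** The algorithm never recovers them. This is why overlap, small weights and unknown truncation are harmless.
- **The reference measure has two separable roles.** The user's $\mu$ defines anomalies. Learned reference measures make the computation feasible, and the DLD problem (8) determines where they apply.

The result has clear limits. The exponent in (1) is very large, so the algorithm is not practical as it stands. The Gaussian noise and the covariance bound on each component are assumptions, and by the lower bound of Goyal and Rademacher (2009) the noise cannot be dropped from Theorem 2. We prove nothing about adversarially contaminated samples. We also do not determine the optimal power of $\log(dk)/\sigma$.

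## Appendix A. Approximation in Gaussian Space

The norm in Definition 5 is an operator norm, so it is submultiplicative under composition and tensor products. Faà di Bruno's formula for $D^r(\psi\circ f)$ has at most $r^r$ terms. Hölder's inequality therefore gives the following *chain rule*. Let $f$ be regular and $|\psi(0)|\le e^{C\ell}$. If $\sup\|\nabla^r\psi\|\le(\ell r)^{Cr}$, then $\psi\circ f$ is regular. If only $\|\nabla^r\psi(z)\|\le e^{C\ell}(1+|z|)(\ell r)^{Cr}$, then $\psi\circ f$ is regular up to scale.

We write $f=\sum_nf_n$ for the Hermite expansion.

**Lemma 16** *Let $\ell^2\le\log(1/\delta)\le\ell^C$. In each statement, the constants in the conclusion depend only on those in the hypotheses.*

*i) If $f$ is regular up to scale, then $\sum_{n>K_0}n\|f_n\|_2^2\le\delta^2$ for some $K_0=\ell^C$.*

*ii) If $f$ is a regular real function of finitely many Gaussian variables, then it is within $\delta$ in $L^4$ of a polynomial of degree $\ell^C$.*

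*iii) Suppose that $f$ is within $\delta$ in $L^2$ both of a polynomial of degree $\ell^C$ and of a function bounded by $\ell^C$. Then there is a function $f^\sharp$, bounded by $\ell^C$, with $\|f-f^\sharp\|_2\le\sqrt\delta$ and $\sup\|D^rf^\sharp\|\le(\ell r)^{Cr}$.*

**Proof** For i), use

$$(K_0-r)^{r-1}\sum_{n>K_0}n\|f_n\|_2^2\le\mathbb E\|D^rf\|_{\rm HS}^2\le e^{C\ell}(2\ell r)^{2Cr}$$

with $r=\lceil\log(1/\delta)\rceil$ and a large enough $K_0$.

For the other parts we construct a smoothing operator. Let $a:=\lceil10\log(1/\delta)\rceil$. By the extremal property of Chebyshev polynomials, $|p(0)|\le5\max_{[a^{-2},1]}|p|$ whenever $\deg p<a$. By the Hahn–Banach theorem, there is a signed measure $\omega$ on $[a^{-2},1]$, of total variation at most $5$, with $\int p\,d\omega=p(0)$ for these $p$. Put

$$O_sf:=\sum_ne^{-ns}f_n,\qquad\mathcal A:=\int O_{v/K_0}\,\omega(dv),\qquad\tau:=\frac1{a^2K_0}.$$

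Then $\mathcal A=O_\tau\mathcal A'$, where $\mathcal A'$ has norm at most $5$ on every $L^p$. By Taylor's formula, $\|\mathcal Ap-p\|_2\le5\|p\|_2/a!$ for polynomials of degree at most $K_0$.

For iii), let $K_0$ be the degree of the polynomial, let $\bar f$ be the bounded function, and put $f^\sharp:=\mathcal A\bar f$. The $L^2$ estimate follows from the preceding bounds. The derivative estimate follows from Mehler's formula, which gives $\|D^rO_\tau h\|\le\sqrt{r!}\,(2\tau)^{-r/2}\sup|h|$.

For ii), use i) to choose $K_0$ with $\|\mathcal Af-f\|_2\le\delta^6$. Interpolation with $\|\mathcal Af-f\|_8\le e^{C\ell}$ gives $\|\mathcal Af-f\|_4\le\delta/2$. It remains to approximate $O_\tau h$ for $h=\mathcal A'f$. We use a complex-analytic argument in the manner of Mendel and Naor (2014) and Eskenazis and Ivanisvili (2020).

By Weissler (1979), the map $h\mapsto\sum_nz^nh_n$ is a contraction on $L^4(\gamma)$ whenever $|1-z^2|\le2(1-|z|^2)$. This holds for $z(\zeta):=\tanh(\frac12\operatorname{artanh}\zeta)$ with $|\zeta|<1$. Thus $\zeta\mapsto\sum_nz(\zeta)^nh_n$ is holomorphic with values in $L^4$, and it is bounded by $\|h\|_4$. Since $z(0)=0$, its $n$-th Taylor coefficient is a polynomial of degree at most $n$. At $\zeta_0=1/\cosh\tau$ it equals $O_\tau h$. By Cauchy's estimate, truncation at order $n$ has error at most $\|h\|_4\,\zeta_0^{n+1}/(1-\zeta_0)$. This is at most $\delta/2$ for $n=\ell^C$. ∎

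## Appendix B. Proof of Lemma 7

We use two known facts about a log-concave distribution $\pi$ on $\mathbb R^d$. Its Poincaré constant is at most $C\log d\,\|\operatorname{Cov}\pi\|$ (Klartag, 2023). Polynomials $p$ of degree $r$ satisfy $\|p\|_{L^q(\pi)}\le(Cq)^r\|p\|_{L^2(\pi)}$ for $q\ge2$; this goes back to Bourgain, see Bizeul and Klartag (2025, Prop. 2.3).

The next proof iterates the Poincaré inequality, as in Kothari and Steinhardt (2017).

**Lemma 17** *Let $\pi$ be log-concave and compactly supported, with Poincaré constant $a$. Put $\Lambda(\theta):=\log\int e^{\langle\theta,x\rangle}d\pi$. Then the map $\nabla\Lambda$ satisfies*

$$\|\nabla^r(\nabla\Lambda)(0)\|\le r!\,a^{(r+1)/2},\qquad r\ge1.$$

*If $e^{-\ell^2}\le\varphi\le2$ and $\hat\varphi(\theta):=\int\varphi\,e^{\langle\theta,x\rangle-\Lambda(\theta)}d\pi$, then $\|\nabla^r\log\hat\varphi(0)\|_{\rm HS}\le(\ell r)^{Cr}a^{r/2}$.*

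**Proof** For a symmetric $r$-tensor $S$, put

$$p_S(x):=\big\langle S,\nabla_\theta^re^{\langle\theta,x\rangle-\Lambda(\theta)}\big|_{\theta=0}\big\rangle.$$

For $r\ge1$ this polynomial has mean zero, and $\partial_ip_S=r\,p_{S(e_i,\cdot)}$. Induction with the Poincaré inequality gives $\|p_S\|_{L^2(\pi)}\le r!\,a^{r/2}\|S\|_{\rm HS}$.

For every bounded $\varphi$ we have $\langle S,\nabla^r\hat\varphi(0)\rangle=\int\varphi\,p_S\,d\pi$. Taking centered linear functions $\varphi$ proves the first claim. For the second, Hölder's inequality with exponent $q=2\ell^2$ gives

$$\|\nabla^r\hat\varphi(0)\|_{\rm HS}\le e\,\hat\varphi(0)\,r!\,(C\ell^2)^ra^{r/2}.$$

Now apply Faà di Bruno's formula to the logarithm. ∎

**Proof of Lemma 7** We omit the index $j$.

*Part ii).* The tail bound follows the standard argument; compare Klartag and Lehec (2024, Thm. 61). We include it because $\nu_j$ need not be isotropic. We have

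$$dA=\sum_i\partial_iA\,dW_i-A^2dt,\qquad A_0\preceq I.$$

As long as $\|A\|\le2$, Lemma 17 gives $\sum_i(\partial_iA)^2\preceq vI$ with $v=C\ell^3$. Let $Z$ be the martingale part, stopped when $\|A\|$ reaches $2$. The second derivative of $\operatorname{tr}\exp$ at $Y$ in a direction $H$ is at most $\operatorname{tr}(e^YH^2)$. Hence $e^{-\kappa^2vt/2}\operatorname{tr}e^{\kappa Z_t}$ is a supermartingale. It follows that $\|A\|$ reaches $2$ by time $t$ with probability at most $d\,e^{-1/(2vt)}$. Since $A_t\preceq I/t$, for $L\ge\ell^{12}$ we obtain

$$\gamma(L^*>L)\le d\,e^{-cL/\ell^3}\le e^{-L^{2/3}}.$$

Put $a_r:=\min\{L^*,1/r\}$. Then $\|\Psi_{r,t}\|\le\exp\int_r^ta_s\,ds\le eL^*T$, and (6) gives $\|D_rF_t\|\le e\,a_r$. By the Cauchy–Schwarz inequality,

$$\|DF_t\|_L\le2e\max\{1,L^*/L\}.\tag{16}$$

Since $2e<6$, the tail bound implies tameness.

*Part i).* Put $\Gamma:=C\ell^2L^*$. Lemma 17 and Klartag's bound give $\|\nabla^rm_t(\Theta_t)\|\le r!\,\Gamma^r$. Let

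$$y_n:=\Gamma\sup_t\|D^n\Theta_t\|/n!,$$

so that $y_1\le\Gamma^2$. Differentiate the equation for $\Theta$ a total of $n\ge2$ times, and solve for the term that is linear in $D^n\Theta$ using $\Psi$. This gives

$$y_n\le\Gamma^2\sum_{r\ge2}\ \sum_{n_1+\dots+n_r=n}y_{n_1}\cdots y_{n_r}.$$

By induction $y_n\le s_n\Gamma^{4n-2}$, where $s_n\le6^n$ are the little Schröder numbers. One more application of Faà di Bruno's formula gives $\|D^nF_t\|\le2\,n!\,6^n\Gamma^{4n}$.

By ii), $\|L^*\|_p\le(\ell p)^C$. Also $\|F_t\|_p\le Cpb$, because $F_t$ is a conditional expectation of a log-concave vector. Hence $F_t$ is regular.

*Part iii).* At grid times put $\bar F_t:=\mathbb E_\gamma[F_t\mid w]$, and let $U_t$ be its Hermite projection onto degree at most $K$. Then $\|U_t\|_2\le b$.

The derivative $D\bar F_t$ is the conditional expectation of $DF_t$, composed with averaging over grid intervals. This averaging increases $[h]_{L,t}$ by a factor of at most $1+L\Delta$. By (16), ii) and Jensen's inequality,

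$$\mathbb E\big(\|D\bar F_t\|_L-6\big)_+^2\le\exp(-L^{2/3}/2),\qquad L\in\{L_0,L_1,L_2\}.$$

By Lemma 16 i), we can choose $K$ so that $U_t-\bar F_t$ and its derivative have $L^2$-norm at most $e^{-L_2}$. Since $\|\cdot\|_L$ is at most $\sqrt{T+1}$ times the unweighted operator norm, $\Phi(U)\le1$ follows.

Finally, $r\mapsto D_rF_t$ is Lipschitz on $[0,t]$ with constant $e(L^*)^2$. The Gaussian Poincaré inequality, applied conditionally on $w$, gives

$$\|F_t-\bar F_t\|_2^2\le CdT\Delta^2\,\mathbb E(L^*)^4.$$

Freezing the martingale $F$ between grid times causes an integrated mean square error of at most $\Delta b^2$. Together these bounds give $\operatorname{dist}_T(U,F)\le1$. ∎

## References

P. Bizeul and B. Klartag. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

S. Chen, V. Kontonis, and K. Shah. Learning general Gaussian mixtures with efficient score matching. arXiv:2404.18893, 2024.

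Y. Chen and R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. In *FOCS*, 2022.

S. Chewi, A. Kalavasis, A. Mehrotra, and O. Montasser. DDPM score matching and distribution learning. arXiv:2504.05161, 2025.

I. Diakonikolas, D. M. Kane, and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *FOCS*, 2017.

I. Diakonikolas, D. M. Kane, and A. Stewart. Learning geometric concepts with nasty noise. In *STOC*, 2018.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*, 23:532–569, 2013.

A. Eskenazis and P. Ivanisvili. Polynomial inequalities on the Hamming cube. *Probab. Theory Related Fields*, 178:235–287, 2020.

C. Gao, L. Shan, V. Srinivas, and A. Vijayaraghavan. Computing high-dimensional confidence sets for arbitrary distributions. arXiv:2504.02723, 2025.

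K. Gatmiry, J. Kelner, and H. Lee. Learning mixtures of Gaussians using diffusion models. arXiv:2404.18869, 2024.

N. Goyal and L. Rademacher. Learning convex bodies is hard. arXiv:0904.1227, 2009.

J. A. Hartigan. Estimation of a convex density contour in two dimensions. *J. Amer. Statist. Assoc.*, 82:267–270, 1987.

B. Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. *Ars Inveniendi Analytica*, 2023.

B. Klartag and J. Lehec. Isoperimetric inequalities in high-dimensional convex sets. arXiv:2406.01324, 2024.

F. Koehler and T.-D. Vuong. Sampling multimodal distributions with the vanilla score: benefits of data-based initialization. Preprint, 2023.

P. K. Kothari and J. Steinhardt. Better agnostic clustering via relaxed tensor norms. Preprint, 2017.

*Learning a distribution can be exponentially easier than learning its score.* arXiv:2612.27425, 2026.

Y. T. Lee, R. Shen, and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. In *COLT*, 2021.

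M. Mendel and A. Naor. Nonlinear spectral calculus and super-expanders. *Publ. Math. IHÉS*, 119:1–95, 2014.

D. Mikulincer and Y. Shenfeld. The Brownian transport map. *Probab. Theory Related Fields*, 2024.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM J. Optim.*, 19:1574–1609, 2009.

G. Pisier. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Lecture Notes in Math. 1206. Springer, 1986.

W. Polonik. Measuring mass concentrations and estimating density contour clusters—an excess mass approach. *Ann. Statist.*, 23:855–881, 1995.

I. Steinwart, D. Hush, and C. Scovel. A classification framework for anomaly detection. *J. Mach. Learn. Res.*, 6:211–232, 2005.

Do Ngoc Tuan and Dao Quang Hiep. Optimal recovery from moments and polynomial-time density estimation for Gaussian location mixtures. arXiv:2611.36890, 2026.

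F. B. Weissler. Two-point inequalities, the Hermite semigroup, and the Gauss–Weierstrass semigroup. *J. Funct. Anal.*, 32:102–121, 1979.
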